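# Implicit variables and M-stationarity: an exact criterion for the transfer from the explicit to the implicit problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Turning an implicit variable into an explicit one can create artificial stationary points. Conditions under which Bouligand and strong stationarity can be transferred back to the original problem are known. For Mordukhovich (M-) stationarity, Mehlitz left the question open, even for a uniquely determined implicit variable. We answer it by a necessary and sufficient condition. Explicit M-stationarity implies implicit M-stationarity in every problem in which a given reformulation is used if and only if, at one value of the implicit variable, the underlying set-valued mapping has the Aubin property along curves in its domain. No regularity of the domain and no constraint qualification is needed, and the associated modulus is the best constant in a quantitative version of the transfer. We evaluate the criterion for cardinality and vanishing constraints, and we verify it for bilevel problems under a rank condition which allows nonunique multipliers.

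**MSC:** 49J53, 90C30, 90C33

## 1 Introduction

Many feasible sets are best described by requiring that some auxiliary vector exists, such as a slack variable or a lower-level multiplier. Following Mehlitz [13], we model this situation by

$$\min_z\{f(z)\mid z\in M\cap\operatorname{dom}K\},\tag{P}$$

where $f\colon\mathbb R^n\to\mathbb R$ is continuously differentiable, $M$ is closed, and $K\colon\mathbb R^n\rightrightarrows\mathbb R^m$ has a closed graph. Optimizing over the auxiliary vector as well leads to

$$\min_{z,\lambda}\{f(z)\mid z\in M,\ (z,\lambda)\in\operatorname{gph}K\}.\tag{Q}$$

A feasible point $\bar z$ of (P) is *implicitly M-stationary* if

$$-\nabla f(\bar z)\in N_M(\bar z)+N_{\operatorname{dom}K}(\bar z).$$

It is *explicitly M-stationary with respect to (w.r.t.)* $\bar\lambda\in K(\bar z)$ if

$$-\nabla f(\bar z)\in N_M(\bar z)+D^*K(\bar z,\bar\lambda)(0),$$

and *explicitly M-stationary* if this holds for all $\bar\lambda\in K(\bar z)$.

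The central theoretical result of [13] compares the two problems for three types of stationarity, assuming inner semicompactness of $K$. Explicit Bouligand (B-) stationarity implies its implicit counterpart if $K$ is inner calm\* in the fuzzy sense. The same holds for strong (S-) stationarity if, in addition, $K(\bar z)$ is a singleton [13, Theorems 4.8 and 4.12]. For M-stationarity, only the passage from (P) to (Q) is obtained [13, Theorem 4.15]. Section 4.3 of that paper records that no reasonable assumption for the converse is known, not even for singleton $K(\bar z)$. This matters because M-stationarity is what algorithms for (Q) typically deliver.

The purpose of this paper is to supply the missing implication under the weakest possible assumption. We regard $K$ as a reformulation rule, which may be applied to a block of variables inside a model with further variables and constraints. Our results are as follows.

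- The rule transfers M-stationarity back in all such models if and only if $K$ has a *pathwise Aubin property* at $(\bar z,\bar\lambda)$ for at least one $\bar\lambda\in K(\bar z)$. We also determine the optimal constant in the transfer (Theorem 4.2).
- For a prescribed $\bar\lambda$ and a semialgebraic domain, the condition is necessary even without further variables, unless the tangent cone to the domain is a half-line (Theorem 4.8).
- The condition holds for the Karush–Kuhn–Tucker reformulation of bilevel problems under a constant rank assumption (Theorem 5.3).

Let us place these results in the literature. Implicit variables were introduced in [4]. The calculus in [3, 5] bounds $N_{\operatorname{dom}K}$ from above by coderivatives of $K$, whereas we need a bound from below. The idea of characterizing a reformulation by its effect on all problems at once is taken from Levin, Kileel, and Boumal [12]. For smooth parametrizations by manifolds, they characterize the transfer of local minimizers and of B-stationarity.

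At interior points of $\operatorname{dom}K$ and for a single $\bar\lambda$, our question is settled by the Mordukhovich criterion [17, Theorem 9.40]. In the applications, however, the domain is nonconvex and often has no interior. Extensions of that criterion to the Aubin property relative to closed convex sets are given in [14, 15]. For equilibrium constraints, Adam, Henrion, and Outrata [2] proved equivalence of the two M-stationarity conditions under the linear independence constraint qualification (LICQ) and $C^{1,1}$ data.

Section 2 collects the tools, and Section 3 shows what can go wrong. Section 4 contains the main results, which are applied in Section 5. Section 6 concludes.

## 2 Notation and preliminaries

### 2.1 Basic notation

All spaces carry the Euclidean norm, and $\mathbb B(x,r)$ is a closed ball. We write $z\bullet\lambda$ for the componentwise product and $\mathtt e_i$ for the $i$-th unit vector. *Definable* refers to a fixed o-minimal structure on the real field. Semialgebraic sets are the basic example.

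### 2.2 Variational analysis

For a set $\Omega$ which is locally closed around $x\in\Omega$, we denote by $T_\Omega(x)$ the Bouligand tangent cone, by $\widehat N_\Omega(x)$ its polar, and by $N_\Omega(x)$ the limiting normal cone. The limiting coderivative of $K$ is

$$D^*K(z,\lambda)(\eta):=\{\zeta\mid(\zeta,-\eta)\in N_{\operatorname{gph}K}(z,\lambda)\}.$$

The regular coderivative $\widehat D^*K$ is defined likewise with $\widehat N$. The graphical derivative $DK(z,\lambda)$ is the mapping with graph $T_{\operatorname{gph}K}(z,\lambda)$.

We use three facts from [17, Propositions 6.6 and 6.27, Theorem 8.15].

- **(F1)** If $x_k\to x$ in $\Omega$ and $N_\Omega(x_k)\ni\zeta_k\to\zeta$, then $\zeta\in N_\Omega(x)$.
- **(F2)** For $w\in T_\Omega(x)$, one has $N_{T_\Omega(x)}(w)\subset N_\Omega(x)$.
- **(F3)** If $x$ locally minimizes a finite convex function $\varphi$ over $\Omega$, then $0\in\partial\varphi(x)+N_\Omega(x)$.

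The following Lipschitzian notions are all understood relative to $\operatorname{dom}K$. The mapping $K$ is *inner calm* at $(z,\lambda)\in\operatorname{gph}K$ with constant $\kappa$ if

$$\operatorname{dist}(\lambda,K(z'))\le\kappa\|z'-z\|\tag{2.1}$$

for all $z'\in\operatorname{dom}K$ in some neighborhood of $z$, see [3]. It is *uniformly inner calm around* $(\bar z,\bar\lambda)$ if one constant works at all $(z,\lambda)\in\operatorname{gph}K$ near $(\bar z,\bar\lambda)$. Here the neighborhood of $z$ may depend on $(z,\lambda)$. If a fixed neighborhood of $\bar z$ can be used, then $K$ has the *relative Aubin property* at $(\bar z,\bar\lambda)$.

### 2.3 Preliminary results

The first lemma says that $\zeta$ fails to be a limiting normal exactly when $\zeta^\top x$ can be increased at a uniform rate from all nearby points. Part (b) is a version of the construction of descent curves in [7]. We include a proof.

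**Lemma 2.1.** *Let $\Omega\subset\mathbb R^d$ be locally closed around $\bar x\in\Omega$, and let $\zeta\in\mathbb R^d$.*

*(a) Suppose that every $x\in\Omega$ near $\bar x$ is the initial point of an $L$-Lipschitz curve $\gamma\colon[0,\tau_x]\to\Omega$, $\tau_x>0$, with $\zeta^\top(\gamma(t)-x)=t$. Then $\operatorname{dist}(\zeta,N_\Omega(\bar x))\ge1/L$.*

*(b) Let $0<\delta<\operatorname{dist}(\zeta,N_\Omega(\bar x))$. Then there is $a>0$ such that every $x\in\Omega\cap\mathbb B(\bar x,a)$ is the initial point of a $1$-Lipschitz curve $\gamma\colon[0,a]\to\Omega$ with $\zeta^\top(\gamma(t)-x)=\delta t$.*

*Proof.* (a) The difference quotients of $\gamma$ accumulate at some $w\in T_\Omega(x)$ with $\|w\|\le L$ and $\zeta^\top w=1$. Each $\xi\in\widehat N_\Omega(x)$ thus satisfies $1\le(\zeta-\xi)^\top w\le L\|\zeta-\xi\|$. Now let $x\to\bar x$.

(b) By (F1), we can choose $a$ such that $\Omega\cap\mathbb B(\bar x,3a)$ is closed and $\operatorname{dist}(\zeta,N_\Omega(y))>\delta$ for all $y\in\Omega\cap\mathbb B(\bar x,2a)$. For such $y$, let $w$ be a point of $T_\Omega(y)$ nearest to $\zeta$. Then $\zeta-w\in N_\Omega(y)$ by (F2), so $\|w\|>\delta$. Since $T_\Omega(y)$ is a cone, $\zeta^\top w=\|w\|^2>\delta\|w\|$. Hence there are $y'\in\Omega$ arbitrarily close to $y$ with

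$$\zeta^\top(y'-y)>\delta\|y'-y\|.\tag{2.2}$$

Let $\sigma\in(0,a]$ and $y\in\Omega\cap\mathbb B(\bar x,2a-\sigma)$. Maximize $\zeta^\top u$ over the compact set

$$\{u\in\Omega\mid\delta\|u-y\|\le\zeta^\top(u-y)\le\delta\sigma\}.$$

A maximizer $y^+$ satisfies $\|y^+-y\|\le\sigma$. It also satisfies $\zeta^\top(y^+-y)=\delta\sigma$, because otherwise (2.2) at $y^+$ and the triangle inequality give a better point.

Starting at $x$, perform this step $j$ times with $\sigma=a/j$ and interpolate linearly. The resulting curves are $1$-Lipschitz, satisfy the required identity, and stay within $a/j$ of $\Omega\cap\mathbb B(\bar x,2a)$. The Arzelà–Ascoli theorem yields $\gamma$. ∎

The next notion is not needed for the main theorem, only for its refinements.

**Definition 2.2.** A closed set $C$ is *$\varepsilon$-straight* if any $x,y\in C$ are joined by a Lipschitz curve $\gamma\colon[0,1]\to C$ with $\|\dot\gamma(t)-(y-x)\|\le\varepsilon\|y-x\|$ almost everywhere. A set $\Omega$ is *piecewise straight* at $\bar x$ if, for each $\varepsilon>0$, a neighborhood of $\bar x$ in $\Omega$ is covered by finitely many $\varepsilon$-straight subsets of $\Omega$.

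Such a cover is finite and consists of closed sets. So if $x\in\Omega$ is near $\bar x$, then every point of $\Omega$ sufficiently close to $x$ shares a member of the cover with $x$.

Finite unions of closed convex sets are clearly piecewise straight. To treat definable sets, we use the decomposition into L-regular cells [11, Section 1]. For each $d$, there is $c_d$ such that every bounded definable subset of $\mathbb R^d$ is a finite union of definable sets $S$ with the following properties.

1. Any $x,y\in S$ are joined by a curve in $S$ of length at most $c_d\|x-y\|$.
2. In suitable orthonormal coordinates, $S$ is the graph of a definable Lipschitz function on a definable subset of $\mathbb R^{d-1}$, or the open band between two such graphs.

Kurdyka and Orro [10] obtained curves of almost minimal length in this setting. We need to control their velocity.

**Lemma 2.3.** *For each $\varepsilon>0$, every compact definable set is a finite union of compact $\varepsilon$-straight sets. In particular, a definable set is piecewise straight wherever it is locally closed.*

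*Proof.* We use induction on the ambient dimension $d$, the case $d=1$ being trivial. Taking closures in property 2, it suffices to treat

$$C=\{(x',x_d)\mid x'\in B,\ \varphi(x')\le x_d\le\psi(x')\},$$

where $B$ is compact and definable, and $\varphi\le\psi$ are definable and $L$-Lipschitz.

Fix $\theta>0$. Decompose $B$ into $C^1$ cells on which $\varphi$ and $\psi$ are $C^1$. Split each cell into finitely many definable sets on which the tangential gradients of $\varphi$ and $\psi$ stay within $\theta/c_{d-1}$ of constant vectors $a$ and $b$ of norm at most $L$. Split these sets according to property 1. Integration along curves shows that $\varphi-a^\top(\cdot)$ and $\psi-b^\top(\cdot)$ are $\theta$-Lipschitz on each resulting set, hence on its closure. Applying the induction hypothesis to these closures, we may assume that $B$ is $\theta$-straight and that both Lipschitz estimates hold on $B$.

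Let $x,y\in C$ and $\rho:=\|y-x\|$. Join $x'$ to $y'$ in $B$ by a curve $\gamma_0$ as in Definition 2.2, and put

$$\chi(t):=(1-t)x_d+ty_d,\qquad u:=\varphi\circ\gamma_0-\chi,\qquad v:=\chi-\psi\circ\gamma_0.$$

The derivative of $\varphi\circ\gamma_0$ differs from $a^\top(y'-x')$ by at most $\theta(1+\theta+L)\rho$. So $\dot u$ has essential oscillation at most $\omega:=2\theta(1+\theta+L)\rho$. We have $u(0)\le0$ and $u(1)\le0$. If $u$ is positive somewhere, then $\dot u$ takes both signs on sets of positive measure, and therefore $|\dot u|\le\omega$ almost everywhere. In either case $\max(u,0)$ is $\omega$-Lipschitz. The same holds for $\max(v,0)$.

The curve $\gamma:=(\gamma_0,\ \chi+\max(u,0)-\max(v,0))$ joins $x$ to $y$ in $C$ and satisfies $\|\dot\gamma-(y-x)\|\le\theta\rho+2\omega$. For small $\theta$, this is at most $\varepsilon\rho$. ∎

## 3 A motivating example

The assumptions which suffice for B- and S-stationarity do not suffice for M-stationarity.

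**Example 3.1.** Write $z=(x_1,x_2,y)$ and consider the lower-level problem

$$\min_y\{\tfrac12(y-x_2)^2\mid y\le x_1,\ y\le-x_1\}.$$

Its multiplier mapping is

$$K(z)=\{\lambda\in\mathbb R^2_+\mid\lambda_1+\lambda_2=x_2-y,\ y\le-|x_1|,\ \lambda_1(y-x_1)=\lambda_2(y+x_1)=0\},$$

and $\operatorname{dom}K=\{z\mid y=\min(x_2,-|x_1|)\}$. This mapping is polyhedral, hence inner calm\* [3, Theorem 3.4], and $K(0)=\{0\}$. Let $M:=\mathbb R^3$ and $f(z):=y$.

For $t>0$, all points of $\operatorname{gph}K$ near $((0,2t,0),(t,t))$ satisfy $y=0$. So this point is a local minimizer of (Q). Letting $t\downarrow0$ shows that $\bar z:=0$ is explicitly M-stationary.

On the other hand, from every point of $\operatorname{dom}K$ one can move within $\operatorname{dom}K$ in one of the directions $(0,-1,-1)$ and $(\pm1,0,-1)$. By Lemma 2.1(a), $\bar z$ is not implicitly M-stationary.

The defect lies at points near $(\bar z,0)$, where descent curves of (P) cannot be followed in (Q) at bounded speed. We now show that this is the only possible obstruction.

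## 4 Analysis of the model problem

Throughout this section, $X:=\operatorname{dom}K$ is locally closed around $\bar z\in X$. This follows from the inner semicompactness assumed in [13], see [3, Lemma 2.1].

### 4.1 Relations of M-stationary points

**Definition 4.1.** The mapping $K$ has the *pathwise Aubin property* at $(\bar z,\bar\lambda)\in\operatorname{gph}K$ with constant $\kappa\ge0$ if there is $r>0$ such that

$$\operatorname{dist}(\lambda,K(\gamma(\tau)))\le\kappa\tau$$

for all $\tau\in(0,r]$, all $1$-Lipschitz curves $\gamma\colon[0,\tau]\to X$ with $\gamma(0)\in\mathbb B(\bar z,r)$, and all $\lambda\in K(\gamma(0))\cap\mathbb B(\bar\lambda,r)$. The infimum of these constants is denoted by $\ell(\bar\lambda)\in[0,\infty]$.

Next we describe the models in which $K$ can be used. Let $p\ge0$, and let $Z\subset\mathbb R^n\times\mathbb R^p$ be a closed set containing $\bar x:=(\bar z,0)$. We call

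$$K_Z(z,s):=\begin{cases}K(z)&(z,s)\in Z,\\ \emptyset&\text{otherwise}\end{cases}$$

an *extension* of $K$. It adds $p$ variables and some constraints, none of which involve $\lambda$. Its graph is closed, and its domain is locally closed around $\bar x$. If $K$ is inner semicompact at $\bar z$ w.r.t. its domain, then so is $K_Z$ at $\bar x$. The choice $p=0$, $Z=\mathbb R^n$ gives $K$ itself. For $p=0$ and $Z=M$, the domain and graph of $K_Z$ are the feasible sets of (P) and (Q).

**Theorem 4.2.** *For each nonempty set $\Lambda\subset K(\bar z)$, the following are equivalent.*

*(a) $K$ has the pathwise Aubin property at $(\bar z,\bar\lambda)$ for some $\bar\lambda\in\Lambda$.*

*(b) Consider (P) with any extension $K_Z$ in place of $K$, any closed $M\ni\bar x$, and any continuously differentiable $f$. If $\bar x$ is explicitly M-stationary w.r.t. every $\lambda\in\Lambda$, then it is implicitly M-stationary.*

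*(c) The implication in (b) holds for all extensions with $p=1$, for $M=\mathbb R^{n+1}$ and $f(z,s)=-s$.*

*Moreover, for each $\bar\lambda\in K(\bar z)$,*

$$\ell(\bar\lambda)=\sup\bigl\{\operatorname{dist}(\zeta,N_{\operatorname{dom}K_Z}(\bar x))\ \big|\ K_Z\text{ an extension},\ \|\eta\|\le1,\ \zeta\in D^*K_Z(\bar x,\bar\lambda)(\eta)\bigr\}.\tag{4.1}$$

The choice $\Lambda=K(\bar z)$ answers the question from [13]. The choice $\Lambda=\{\bar\lambda\}$ covers a single stationary point of (Q). In (c), $M$ is the whole space, so no qualification condition coupling $M$ with $K_Z$ can replace (a).

We prove the theorem in three steps. The first gives sufficiency.

**Proposition 4.3.** *Let $K$ have the pathwise Aubin property at $(\bar z,\bar\lambda)$ with constant $\kappa$. Then every extension satisfies*

$$\zeta\in D^*K_Z(\bar x,\bar\lambda)(\eta)\quad\Longrightarrow\quad\operatorname{dist}(\zeta,N_{\operatorname{dom}K_Z}(\bar x))\le\kappa\|\eta\|.$$

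*Proof.* We may assume that the distance is positive. Let $0<\delta<\operatorname{dist}(\zeta,N_{\operatorname{dom}K_Z}(\bar x))$. Choose $(x_k,\lambda_k)\to(\bar x,\bar\lambda)$ and $(\zeta_k,\eta_k)\to(\zeta,\eta)$ with $(\zeta_k,-\eta_k)\in\widehat N_{\operatorname{gph}K_Z}(x_k,\lambda_k)$.

For large $k$, Lemma 2.1(b) provides a $1$-Lipschitz curve $\gamma_k$ in $\operatorname{dom}K_Z$ which starts at $x_k$ and satisfies $\zeta^\top(\gamma_k(t)-x_k)=\delta t$. Its first $n$ components form a $1$-Lipschitz curve in $X$. Hence, for small $t>0$, there is $\lambda_k(t)\in K_Z(\gamma_k(t))$ with $\|\lambda_k(t)-\lambda_k\|\le\kappa t$.

As $t\downarrow0$, the difference quotients accumulate at some $(w,d)\in T_{\operatorname{gph}K_Z}(x_k,\lambda_k)$ with $\|w\|\le1$, $\|d\|\le\kappa$, and $\zeta^\top w=\delta$. Therefore

$$0\ge\zeta_k^\top w-\eta_k^\top d\ge\delta-\|\zeta_k-\zeta\|-\kappa\|\eta_k\|.$$

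Letting $k\to\infty$ gives $\delta\le\kappa\|\eta\|$. ∎

The second step turns a curve which cannot be lifted into a normal vector. The penalization is the usual one from proofs of coderivative criteria, cf. [15, 17].

**Lemma 4.4.** *Let $K_Z$ be an extension, $\zeta\in\mathbb R^{n+p}$, and $h(x):=\zeta^\top(x-\bar x)$. Let $\gamma\colon[\alpha,\beta]\to\operatorname{dom}K_Z$ be continuous with $h(\gamma(t))=t$. Assume that, for some open set $O$,*

$$\{x\in O\cap\operatorname{dom}K_Z\mid\alpha\le h(x)\le\beta\}=\gamma([\alpha,\beta]).\tag{4.2}$$

*Let $\lambda\in K_Z(\gamma(\alpha))$ and $c>0$ satisfy $\operatorname{dist}(\lambda,K_Z(\gamma(\beta)))>c(\beta-\alpha)$. Then there are $t\in[\alpha,\beta)$, $\lambda'\in K_Z(\gamma(t))$, and $\eta$ with*

$$\|\lambda'-\lambda\|\le c(\beta-\alpha),\qquad\|\eta\|\le1/c,\qquad\zeta\in D^*K_Z(\gamma(t),\lambda')(\eta).$$

*Proof.* Minimize $\varphi(x,\mu):=-h(x)+\|\mu-\lambda\|/c$ over all $(x,\mu)\in\operatorname{gph}K_Z$ with $x\in\gamma([\alpha,\beta])$. This set is closed and $\varphi$ is coercive on it, so a minimizer $(\gamma(t),\lambda')$ exists. Its value is at most $\varphi(\gamma(\alpha),\lambda)=-\alpha$, which gives $\|\lambda'-\lambda\|\le c(t-\alpha)$. By assumption, this excludes $t=\beta$.

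Points with $h(x)<\alpha$ have $\varphi(x,\mu)>-\alpha$. Together with (4.2) and $t<\beta$, this shows that $(\gamma(t),\lambda')$ locally minimizes $\varphi$ over all of $\operatorname{gph}K_Z$. Now apply (F3). ∎

The third step places infinitely many such curves in one extension. The curves may intersect in $X$, so we use the additional variable as a clock and traverse them one after another. Put $e:=(0,1)\in\mathbb R^n\times\mathbb R$.

**Proposition 4.5.** *Let $L>0$, and let $\mu_k\in K(\bar z)$ and $0<\kappa_k<\ell(\mu_k)$ for $k\in\mathbb N$. Then there is an extension $K_Z$ with $p=1$ and*

$$\operatorname{dist}(e,N_{\operatorname{dom}K_Z}(\bar x))\ge(1+L^2)^{-1/2}\tag{4.3}$$

*for which there exist $(x_k,\lambda_k')\in\operatorname{gph}K_Z$ and $\eta_k$ with*

$$x_k\to\bar x,\qquad\|\lambda_k'-\mu_k\|\to0,\qquad\|\eta_k\|\le\frac1{L\kappa_k},\qquad e\in D^*K_Z(x_k,\lambda_k')(\eta_k).\tag{4.4}$$

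*Proof.* We construct curves $\gamma_k$ and points $y_k\ne\bar z$ recursively. Given $y_1,\dots,y_{k-1}$, choose $r_k>0$ with

$$(1+\kappa_k)r_k\le1/k,\qquad r_k<L\,2^{-k-2},\qquad2r_k<\|y_j-\bar z\|\quad(j<k).$$

Since $\kappa_k<\ell(\mu_k)$, there are $\tau_k\in(0,r_k]$, a $1$-Lipschitz curve $\gamma_k\colon[0,\tau_k]\to X$ starting in $\mathbb B(\bar z,r_k)$, and $\lambda_k\in K(\gamma_k(0))\cap\mathbb B(\mu_k,r_k)$ with

$$\operatorname{dist}(\lambda_k,K(\gamma_k(\tau_k)))>\kappa_k\tau_k.\tag{4.5}$$

The image of $\gamma_k$ lies in $\mathbb B(\bar z,2r_k)$, so it avoids $y_1,\dots,y_{k-1}$. By (4.5), its two endpoints differ. Let $y_k$ be an endpoint other than $\bar z$. By stopping, or by running backwards and then stopping, extend $\gamma_k$ to a $1$-Lipschitz curve on $[0,\infty)$ which has the same image and equals $y_k$ on $[2\tau_k,\infty)$.

Put $\alpha_k:=-2^{-k}$, $\beta_k:=\alpha_k+\tau_k/L$, and

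$$Z_k:=\{(\gamma_k(L(s-\alpha_k)),s)\mid s\ge\alpha_k\},\qquad Z:=(\{\bar z\}\times\mathbb R_+)\cup\bigcup_{k\in\mathbb N}Z_k.$$

Each $Z_k$ is closed, and any limit of points from $Z_k$ with $k\to\infty$ lies in $\{\bar z\}\times\mathbb R_+$. So $Z$ is closed, and $\operatorname{dom}K_Z=Z$. Every point of $Z$ is the initial point of a $\sqrt{1+L^2}$-Lipschitz curve in $Z$ along which $s$ grows at unit rate. Lemma 2.1(a) gives (4.3).

Now consider the slab $\alpha_k\le s\le\beta_k$. We have $\alpha_j+2\tau_j/L<\alpha_{j+1}$ for all $j$. Hence the slab meets neither $\{\bar z\}\times\mathbb R_+$ nor any $Z_j$ with $j>k$. For $j<k$, it meets $Z_j$ in $\{y_j\}\times[\alpha_k,\beta_k]$. Thus the part of $Z_k$ in the slab satisfies (4.2) with $\zeta=e$ and $O=(\mathbb R^n\setminus\{y_1,\dots,y_{k-1}\})\times\mathbb R$.

By (4.5), Lemma 4.4 applies with $c=L\kappa_k$. It yields (4.4), because $\|\lambda_k'-\mu_k\|\le\kappa_k\tau_k+r_k\le1/k$. ∎

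*Proof of Theorem 4.2.* Under (a), Proposition 4.3 gives $D^*K_Z(\bar x,\bar\lambda)(0)\subset N_{\operatorname{dom}K_Z}(\bar x)$, and (b) follows. Clearly (b) implies (c).

Suppose that (a) fails, so $\ell=\infty$ on $\Lambda$. Let $\{\mu_k\}$ list every point of a countable dense subset of $\Lambda$ infinitely often. Apply Proposition 4.5 with $\kappa_k=k$ and $L=1$. Each $\lambda\in\Lambda$ is an accumulation point of $\{\lambda_k'\}$, so (F1) gives $e\in D^*K_Z(\bar x,\lambda)(0)$. By (4.3), $e\notin N_{\operatorname{dom}K_Z}(\bar x)$. Hence (c) fails.

In (4.1), the inequality $\ge$ follows from Proposition 4.3. For the converse we may assume $\ell(\bar\lambda)>0$. Let $0<\kappa<\ell(\bar\lambda)$, and apply Proposition 4.5 with $\mu_k=\bar\lambda$ and $\kappa_k=\kappa$. Passing to a limit and scaling gives $L\kappa e\in D^*K_Z(\bar x,\bar\lambda)(\eta)$ with $\|\eta\|\le1$. By (4.3), the supremum is at least $L\kappa/\sqrt{1+L^2}$. Let $L\to\infty$ and $\kappa\uparrow\ell(\bar\lambda)$. ∎

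The result also covers inexact solutions of (Q). Let $F:=(M\times\mathbb R^m)\cap\operatorname{gph}K$ be its feasible set. The pathwise Aubin property with constant $\kappa$ persists at points near $(\bar z,\bar\lambda)$. Proposition 4.3 with $Z=M$ and the Cauchy–Schwarz inequality therefore give, for all $(z,\lambda)\in F$ near $(\bar z,\bar\lambda)$,

$$\operatorname{dist}\bigl(-\nabla f(z),N_{M\cap X}(z)\bigr)\le\sqrt{1+\kappa^2}\,\operatorname{dist}\bigl((-\nabla f(z),0),N_F(z,\lambda)\bigr).$$

### 4.2 Relations to other Lipschitzian properties and stationarity concepts

The criterion can usually be checked without reference to curves. The first part of the next proof is a classical continuation argument.

**Proposition 4.6.** *If $K$ is uniformly inner calm around $(\bar z,\bar\lambda)$, in particular if it has the relative Aubin property there, then it has the pathwise Aubin property there. If $X$ is piecewise straight at $\bar z$, then the pathwise Aubin property conversely implies uniform inner calmness.*

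*Proof.* Let $\kappa$ be a uniform constant in (2.1). Take $\gamma,\tau,\lambda$ as in Definition 4.1, with $r$ small. The set of all $t\in[0,\tau]$ with $\operatorname{dist}(\lambda,K(\gamma(t)))\le\kappa t$ contains $0$, and it is closed because $\operatorname{gph}K$ is closed. Let $t^*$ be its maximum, and pick $\lambda^*\in K(\gamma(t^*))$ with $\|\lambda^*-\lambda\|\le\kappa t^*$. If $t^*<\tau$, inner calmness at $(\gamma(t^*),\lambda^*)$ produces a larger element of the set. So $t^*=\tau$.

For the converse, use a cover by $1$-straight sets. If $z\in X$ is near $\bar z$ and $z'\in X$ is sufficiently close to $z$, then they are joined in $X$ by a curve of length at most $2\|z'-z\|$. Hence (2.1) holds with twice the pathwise constant. ∎

Recall from [13] that $\bar z\in M$ is *implicitly B-stationary* if $f'(\bar z)w\ge0$ for all $w\in T_M(\bar z)\cap T_X(\bar z)$. It is *implicitly S-stationary* if $-\nabla f(\bar z)\in\widehat N_M(\bar z)+\widehat N_X(\bar z)$. The explicit notions w.r.t. $\bar\lambda$ replace $T_X(\bar z)$ by $\operatorname{dom}DK(\bar z,\bar\lambda)$ and $\widehat N_X(\bar z)$ by $\widehat D^*K(\bar z,\bar\lambda)(0)$. The two subregularity conditions compared in [13, Proposition 4.19] require, for some $c>0$,

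$$\operatorname{dist}(z,M\cap X)\le c\bigl(\operatorname{dist}(z,M)+\operatorname{dist}(z,X)\bigr)\quad\text{near }\bar z,\tag{4.6}$$

$$\operatorname{dist}((z,\lambda),F)\le c\bigl(\operatorname{dist}(z,M)+\operatorname{dist}((z,\lambda),\operatorname{gph}K)\bigr)\quad\text{near }(\bar z,\bar\lambda).\tag{4.7}$$

**Corollary 4.7.** *Let $\bar z\in M$, and let $K$ be uniformly inner calm around $(\bar z,\bar\lambda)$.*

*(a) The point $\bar z$ is implicitly B-, S-, or M-stationary if and only if it has the respective explicit property w.r.t. $\bar\lambda$. It is a local minimizer of (P) if and only if $(\bar z,\bar\lambda)$ is a local minimizer of (Q).*

*(b) If $K$ has the relative Aubin property at $(\bar z,\bar\lambda)$, then (4.6) and (4.7) are equivalent.*

*Proof.* (a) Every sequence $z_k\to\bar z$ in $X$ admits $\lambda_k\in K(z_k)$ with $\|\lambda_k-\bar\lambda\|\le\kappa\|z_k-\bar z\|$ for large $k$. This gives the claim on minimizers. As in [5, Theorem 3.1], it also gives $T_X(\bar z)=\operatorname{dom}DK(\bar z,\bar\lambda)$ and, by polarity, $\widehat N_X(\bar z)=\widehat D^*K(\bar z,\bar\lambda)(0)$.

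Since $\widehat N_X(z_k)\times\{0\}\subset\widehat N_{\operatorname{gph}K}(z_k,\lambda_k)$, we further obtain $N_X(\bar z)\subset D^*K(\bar z,\bar\lambda)(0)$. The reverse inclusion follows from Propositions 4.3 and 4.6.

(b) Assume (4.6). Given $(z,\lambda)$ near $(\bar z,\bar\lambda)$, let $(z',\lambda')$ be a nearest point in $\operatorname{gph}K$, at distance $\rho$. There is $z''\in M\cap X$ with $\|z''-z'\|\le c(\rho+\operatorname{dist}(z,M))$. There is also $\lambda''\in K(z'')$ with $\|\lambda''-\lambda'\|\le\kappa\|z''-z'\|$. As $(z'',\lambda'')\in F$, (4.7) follows with a larger constant.

Assume (4.7). Given $z$ near $\bar z$, take a nearest point $z'\in X$ and some $\lambda'\in K(z')$ near $\bar\lambda$. Then (4.7) at $(z,\lambda')$ yields (4.6). ∎

In particular, the transfer of S-stationarity does not require $K(\bar z)$ to be a singleton here.

### 4.3 The role of extensions

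Necessity in Theorem 4.2 used an additional variable and additional constraints inside $K$. We now examine each of them. For a single $\bar\lambda$, the variable is almost never needed.

**Theorem 4.8.** *Let $X$ be piecewise straight at $\bar z$, for instance definable or a finite union of closed convex sets. Assume that $T_X(\bar z)$ is not a half-line. For $\bar\lambda\in K(\bar z)$, the following are equivalent.*

*(a) $K$ is uniformly inner calm around $(\bar z,\bar\lambda)$.*

*(b) $D^*K_Z(\bar z,\bar\lambda)(0)=N_{Z\cap X}(\bar z)$ for every closed $Z\subset\mathbb R^n$ containing $\bar z$.*

*(c) For every closed $M\subset\mathbb R^n$ containing $\bar z$ and every linear $f$,*

$$(-\nabla f(\bar z),0)\in N_F(\bar z,\bar\lambda)\quad\Longrightarrow\quad-\nabla f(\bar z)\in N_{M\cap X}(\bar z).$$

*Proof.* Uniform inner calmness passes to $K_Z$, so the proof of Corollary 4.7(a) shows that (a) implies (b). Taking $Z=M$ in (b) gives (c).

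Suppose that (a) fails. We construct a Lipschitz arc $M$ which violates (c).

*Choice of the objective.* There are $(z_k,\lambda_k)\to(\bar z,\bar\lambda)$ in $\operatorname{gph}K$ and, for each $k$, points $z_{k,j}\in X\setminus\{z_k\}$ with $z_{k,j}\to z_k$ as $j\to\infty$ and

$$\operatorname{dist}(\lambda_k,K(z_{k,j}))>k\|z_{k,j}-z_k\|.$$

We may assume that $(z_{k,j}-z_k)/\|z_{k,j}-z_k\|\to w_k$ as $j\to\infty$, and that $w_k\to w$. We may also assume that either $z_k=\bar z$ for all $k$, in which case we put $v:=w$, or $z_k\ne\bar z$ for all $k$ and $(z_k-\bar z)/\|z_k-\bar z\|\to v$.

The point $\bar z$ is not isolated in $X$, and $T_X(\bar z)$ is not a half-line. So $T_X(\bar z)$ contains a unit vector $u\ne-w$. Perturbing $(u+w)/\|u+w\|$, we find a unit vector $\zeta$ and $\delta>0$ with

$$\zeta^\top w>2\delta,\qquad\zeta^\top u>2\delta,\qquad|\zeta^\top v|>2\delta.$$

Put $h(z):=\zeta^\top(z-\bar z)$, and cover $X$ near $\bar z$ by finitely many $\delta$-straight sets.

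Call a pair $(x,y)$ *ascending* if $x$ and $y$ share a member of the cover and $h(y)-h(x)>2\delta\|y-x\|$. Along the curve from Definition 2.2, $h$ then grows at rate at least $\delta\|y-x\|$, while the speed is at most $(1+\delta)\|y-x\|$. Parametrized by $h$, this curve is $L$-Lipschitz with $L:=(1+\delta)/\delta$.

*Construction of the arc.* For large $k$, put $z_k':=z_{k,j}$ with $j$ so large that $(z_k,z_k')$ is ascending and $\|z_k'-z_k\|\le k^{-2}$. If $z_k\ne\bar z$, require also $\|z_k'-z_k\|\le\|z_k-\bar z\|/k$, so that $(z_k'-\bar z)/\|z_k'-\bar z\|\to v$. Along a subsequence, all $z_k$ and $z_k'$ lie in one member of the cover.

The inequality defining an ascending pair is strict, so it persists when $\bar z$ is replaced by a sufficiently close point. Passing to a sparse subsequence, we can therefore make all consecutive pairs ascending in the applicable chain:

- $\dots,z_3',z_2',z_1'$ if $z_k=\bar z$;
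- $\dots,z_2,z_2',z_1,z_1'$ if $z_k\ne\bar z$ and $\zeta^\top v>0$;
- $z_1,z_1',z_2,z_2',\dots$ if $z_k\ne\bar z$ and $\zeta^\top v<0$.

In the last case the chain converges to $\bar z$. We continue it by an ascending pair $(\bar z,y)$, which exists because $u\in T_X(\bar z)$. After relabeling, we still have

$$\|z_k'-z_k\|\le k^{-2},\qquad\operatorname{dist}(\lambda_k,K(z_k'))>k\|z_k'-z_k\|\ge k\bigl(h(z_k')-h(z_k)\bigr).\tag{4.8}$$

Concatenation yields an $L$-Lipschitz curve $\gamma\colon[\alpha,\beta]\to X$ with $\alpha\le0<\beta$, $\gamma(0)=\bar z$, and $h(\gamma(t))=t$. It passes through all $z_k$ and $z_k'$. Let $M$ be its image.

*Conclusion.* Lemma 2.1(a) gives $\zeta\notin N_M(\bar z)=N_{M\cap X}(\bar z)$. By (4.8), Lemma 4.4 applies to $K_M$ and the subarc from $z_k$ to $z_k'$, with $c=k$ and $O=\mathbb R^n$. It yields normals $(\zeta,-\eta_k)$ to $F=\operatorname{gph}K_M$ with $\|\eta_k\|\le1/k$, at points converging to $(\bar z,\bar\lambda)$. By (F1), $(\zeta,0)\in N_F(\bar z,\bar\lambda)$. So (c) fails for $f(z)=-\zeta^\top z$. ∎

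**Example 4.9.** The half-line must be excluded. Take $\operatorname{gph}K=\{(z,\lambda)\in\mathbb R^2\mid\lambda^2\le z\}$ from [13, Example 4.20]. Any inner calmness constant at $(z,\sqrt z)$, $z>0$, is at least $1/(2\sqrt z)$, so (a) fails at $(0,0)$.

Nevertheless, (c) holds. If $M$ contains an interval $[0,\varepsilon]$, then $N_F(0,0)=\mathbb R_-\times\{0\}$ and $N_{M\cap X}(0)=\mathbb R_-$. Otherwise $M\cap\mathbb R_+$ has gaps whose left endpoints equal or approach $0$, and then $N_{M\cap X}(0)=\mathbb R$.

If constraints may be placed only in $M$, the exact condition is weaker. It still has to hold at one single value of the implicit variable.

**Proposition 4.10.** *The implication in Theorem 4.2(b) holds for all $p$, $M$, and $f$ with $Z=\mathbb R^{n+p}$ if and only if $D^*K(\bar z,\bar\lambda)(0)\subset N_X(\bar z)$ for some $\bar\lambda\in\Lambda$.*

*Proof.* For such $Z$, we have $D^*K_Z(\bar x,\lambda)(0)=D^*K(\bar z,\lambda)(0)\times\{0\}$ and $N_{\operatorname{dom}K_Z}(\bar x)=N_X(\bar z)\times\{0\}$. This gives sufficiency.

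Suppose that the inclusion fails for all $\lambda\in\Lambda$. Then each cone $D^*K(\bar z,\lambda)(0)$, $\lambda\in\Lambda$, meets the closed set $A:=\{\zeta\mid\operatorname{dist}(\zeta,N_X(\bar z))\ge1\}$. Choose $\{\zeta_i\}\subset A$ having every point of $A$ as an accumulation point. With $p=2$, put $f(z,s):=-s_1$ and

$$M:=\{(z,s)\mid s_2=0\}\cup\bigcup_{i\in\mathbb N}\{(z,s)\mid s_1=\zeta_i^\top(z-\bar z),\ s_2=1/i\}.$$

This set is closed. Its regular normal cone is $\mathbb R(-\zeta_i,1)\times\mathbb R$ where $s_2=1/i$, and is contained in $\{(0,0)\}\times\mathbb R$ where $s_2=0$. Hence $(-\zeta,1,0)\in N_M(\bar x)$ if and only if $\zeta\in A$. So $\bar x$ is explicitly M-stationary w.r.t. each $\lambda\in\Lambda$. It is not implicitly M-stationary, because $A\cap N_X(\bar z)=\emptyset$. ∎

## 5 Selected consequences for the example problems

We turn to the three problem classes studied in [13].

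### 5.1 Cardinality-constrained optimization

For $1\le q\le n-1$, the reformulation of $\|z\|_0\le q$ from [6] uses

$$K_{\rm cc}(z):=\Bigl\{\lambda\in[0,1]^n\ \Big|\ \sum\nolimits_i\lambda_i\ge n-q,\ z\bullet\lambda=0\Bigr\}.$$

**Proposition 5.1.** *$K_{\rm cc}$ has the pathwise Aubin property at $(\bar z,\bar\lambda)\in\operatorname{gph}K_{\rm cc}$ if and only if $\|\bar z\|_0=q$.*

*Proof.* If $\|\bar z\|_0=q$, then all nearby points of the domain have the same support, so $K_{\rm cc}$ is locally constant on its domain. Otherwise pick $i$ with $\bar\lambda_i>0$, so that $\bar z_i=0$. Then $\bar z+t\mathtt e_i\in\operatorname{dom}K_{\rm cc}$ and $\operatorname{dist}(\bar\lambda,K_{\rm cc}(\bar z+t\mathtt e_i))\ge\bar\lambda_i$ for all $t>0$. ∎

### 5.2 Optimization problems with vanishing constraints

For continuously differentiable $G,H\colon\mathbb R^n\to\mathbb R^m$, the constraints $H(z)\ge0$, $G(z)\bullet H(z)\le0$ are reformulated in [1] by means of

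$$K_{\rm vc}(z):=\{\lambda\ge0\mid\lambda\ge G(z),\ H(z)\ge0,\ H(z)\bullet\lambda=0\}.$$

**Proposition 5.2.** *Let $(\bar z,\bar\lambda)\in\operatorname{gph}K_{\rm vc}$. If $G_i(\bar z)>0$ whenever $H_i(\bar z)=0$, then $K_{\rm vc}$ has the relative Aubin property at $(\bar z,\bar\lambda)$. If the gradients at $\bar z$ of all components of $G$ and $H$ which vanish there are linearly independent, then this condition is also necessary for the pathwise Aubin property.*

*Proof.* Under the condition, the set $J:=\{i\mid H_i(z)=0\}$ is constant for $z\in\operatorname{dom}K_{\rm vc}$ near $\bar z$. There, $K_{\rm vc}(z)$ is the product of the intervals $[G_i(z),\infty)$ for $i\in J$ and of $\{0\}$ for $i\notin J$. This depends Lipschitz continuously on $z$.

Now let $H_i(\bar z)=0\ge G_i(\bar z)$. Linear independence provides a $C^1$ curve $\gamma$ starting at $\bar z$ with $H_i(\gamma(t))=t$, along which all other vanishing components remain zero. For small $t>0$ it stays in the domain. For each $\varepsilon>0$, the point $\bar\lambda+\varepsilon\mathtt e_i\in K_{\rm vc}(\bar z)$ has distance at least $\varepsilon$ from $K_{\rm vc}(\gamma(t))$. So the pathwise Aubin property fails. ∎

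### 5.3 Bilevel optimization

Write $z=(z_1,z_2)$, and let $g\colon\mathbb R^n\to\mathbb R$ and $G\colon\mathbb R^n\to\mathbb R^m$ have locally Lipschitz derivatives. The multiplier mapping of the lower-level problem $\min_{z_2}\{g(z)\mid G(z)\le0\}$ is

$$K_{\rm bop}(z):=\{\lambda\ge0\mid\nabla_{z_2}g(z)+G'_{z_2}(z)^\top\lambda=0,\ G(z)\le0,\ G(z)\bullet\lambda=0\}.$$

Fix $\bar z\in\operatorname{dom}K_{\rm bop}$ and put $I:=\{i\mid G_i(\bar z)=0\}$. We use a parametric variant of Janin's constant rank condition [9].

**(R)** For each $J\subset I$, the families $\{\nabla G_i(z)\}_{i\in J}$ and $\{\nabla_{z_2}G_i(z)\}_{i\in J}$ have equal rank, and this rank is constant for $z$ near $\bar z$.

**Theorem 5.3.** *Under (R), $K_{\rm bop}$ has the relative Aubin property at $(\bar z,\bar\lambda)$ for every $\bar\lambda\in K_{\rm bop}(\bar z)$. Hence all equivalences in Corollary 4.7 hold at every multiplier.*

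*Proof.* Recall from [16] that every nonzero vector of a subspace is a sum of *elementary* vectors, meaning nonzero vectors of the subspace with minimal support, whose nonzero entries have the same signs as the corresponding entries of the given vector.

*Step 1.* Let $z$ be near $\bar z$ with $G(z)\le0$. Suppose that $\sum_{i\in I}\mu_i\nabla G_i(z)=0$ and that $\mu_i\ge0$ whenever $G_i(z)<0$. We claim that $\mu_i=0$ whenever $G_i(z)<0$.

Assume instead that $\mu_j>0$ and $G_j(z)<0$. We may take $\mu$ elementary, with support $J\ni j$. The gradients indexed by $J$ are then minimally dependent at $z$, and by (R) on a fixed neighborhood of $\bar z$. If $J=\{j\}$, then $G_j$ vanishes near $\bar z$, a contradiction.

Otherwise, the constant rank theorem gives $G_j=\Phi((G_i)_{i\in J\setminus\{j\}})$ near $\bar z$, with $\Phi$ of class $C^1$ and $\Phi(0)=0$. By minimal dependence, all partial derivatives of $\Phi$ at $0$ are nonzero, so they have constant signs on a ball around $0$. There are only finitely many pairs $(J,j)$, so these neighborhoods can be fixed in advance. At $(G_i(z))_{i\in J\setminus\{j\}}$, the partial derivatives equal $-\mu_i/\mu_j$, which is negative whenever $G_i(z)<0$. The mean value theorem now yields $G_j(z)\ge0$, again a contradiction.

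*Step 2.* Near $\bar z$, multipliers vanish outside $I$, and we regard them as elements of $\mathbb R^I$. Let $A(z)$ have the columns $\nabla_{z_2}G_i(z)$, $i\in I$, and put $b(z):=-\nabla_{z_2}g(z)$. We claim that

$$K_{\rm bop}(z)=\{\lambda\in\mathbb R^I_+\mid A(z)\lambda=b(z)\}\quad\text{for }z\in\operatorname{dom}K_{\rm bop}\text{ near }\bar z.\tag{5.1}$$

Only $\supset$ needs proof. Let $\lambda$ belong to the right-hand side, pick $\nu\in K_{\rm bop}(z)$, and put $\mu:=\lambda-\nu$. Then $A(z)\mu=0$, and the equality of ranks gives $\sum_{i\in I}\mu_i\nabla G_i(z)=0$. If $G_i(z)<0$, then $\mu_i=\lambda_i\ge0$. By Step 1, these $\lambda_i$ vanish, so $\lambda\in K_{\rm bop}(z)$.

*Step 3.* It remains to prove a uniform version of Hoffman's bound [8]. By (R), linearly independent columns of $A(z')$ are also independent at $\bar z$. So the corresponding submatrices have left inverses bounded by one constant $c$ for all $z'$ near $\bar z$.

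Let $z,z'\in\operatorname{dom}K_{\rm bop}$ be near $\bar z$, and let $\lambda\in K_{\rm bop}(z)$ be near $\bar\lambda$. Put $\rho:=b(z')-A(z')\lambda$. Since $A$ and $b$ are locally Lipschitz, $\|\rho\|\le c'\|z'-z\|$ for a constant $c'$.

Pick $\nu\in K_{\rm bop}(z')$. Decompose $(\nu-\lambda,1)\in\ker[A(z'),-\rho]$ into elementary vectors as above, and discard those with last entry zero. The remaining sum is $(d,1)$, where $d$ lies componentwise between $0$ and $\nu-\lambda$. Moreover, $d$ is a convex combination of solutions of $A(z')y=\rho$ which are supported on independent columns. Thus $A(z')d=\rho$, $\lambda+d\ge0$, and $\|d\|\le c\|\rho\|$.

By (5.1), $\lambda+d\in K_{\rm bop}(z')$. Hence $\operatorname{dist}(\lambda,K_{\rm bop}(z'))\le cc'\|z'-z\|$. This estimate also gives inner semicompactness at $\bar z$, so the domain is locally closed and Corollary 4.7 applies. ∎

Condition (R) holds under lower-level LICQ, the assumption used for the equivalence in [2]. It also holds if $G$ does not depend on $z_1$ and satisfies the constant rank condition, in which case multipliers need be neither unique nor bounded. In Example 3.1 both ranks are constant but different, so their equality cannot be dropped.

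As in [13], explicit M-stationarity refers here to the coderivative of $K_{\rm bop}$ itself. A multiplier system obtained from an upper estimate of this coderivative may be weaker.

## 6 Concluding remarks

A reformulation by implicit variables transfers M-stationarity back in all models exactly when curves in the original feasible set can be lifted at bounded speed near one value of the implicit variable. Requiring stationarity at all values does not compensate for a failure of this property, and the optimal speed is the optimal constant in the transfer. For the standard reformulations of cardinality and vanishing constraints, the property holds only at nondegenerate points. In bilevel optimization it holds well beyond LICQ.

The necessity statements concern the reformulation rule. They do not exclude that the transfer holds for one particular objective and constraint set. The sets which witness a failure in Theorems 4.2 and 4.8 are built from Lipschitz curves and are not semialgebraic in general.
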